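# Near-Optimal Broadcast of Timely Updates to Passing Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) broadcasts updates to mobile users, chooses a power level in each slot, and pays for its energy and for the users' average age of information. Hsu compared online algorithms for this problem with an optimal offline schedule. We ask for which user movements that schedule can be computed. A user makes a *single pass* if the power needed to reach it first falls and then rises, as for a vehicle on a straight road under distance-based path loss. When the channels are known in advance and every user makes a single pass, we give a polynomial-time approximation scheme for any number of users and power levels and any non-decreasing transmission costs. If the number of levels is also fixed, we find an optimal schedule in polynomial time. With an unrestricted number of levels, exact optimization is NP-hard, even for users on parallel straight lanes at a common speed. With two passes per user, no polynomial-time approximation scheme exists unless P = NP, even for two levels.

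## I. Introduction

A roadside AP that announces traffic or parking conditions serves users who approach it and then move away. The freshness of their information is measured by the *age of information* [2]. A strong broadcast refreshes many users, while a weak one saves energy but reaches only those nearby. When routes are known, as for timetabled vehicles, the AP can plan its broadcasts ahead.

Hsu [1] modeled this age-energy trade-off for arbitrary movement. The online algorithms in [1] have competitive ratio $1+1/((1+1/C_M)^{\lfloor C_1\rfloor}-1)$, where $C_1\ge1$ and $C_M$ are the smallest and largest transmission costs. This ratio is never below $e/(e-1)$. The offline benchmark is written in [1] as an integer program, whose complexity is not examined. This paper asks *which movements make the benchmark computable*.

Related competitive analyses [3]–[5] concern a single device. Offline age minimization is NP-hard in several link-scheduling models [6], [7]. Cohen et al. [8] studied a stationary problem in which any member of a fixed family of subsets can be probed in each step, and proved NP-hardness and a factor-two approximation. Age and power have also been optimized jointly in a different vehicular multicast model [9]. The closest tractable problem that we know is offline message aggregation on a chain [10]. There, as for motionless users, the sets that can be served form one fixed nested family. Moving users continually change their order of distance from the AP, so this structure is lost.

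Our main contribution is a polynomial-time approximation scheme (PTAS) for the offline problem when every user makes a single pass (Theorem 5). For such users and a fixed number of levels, we also give an exact polynomial-time algorithm (Theorem 2). Unless P = NP, the PTAS cannot be made exact or fully polynomial (Theorem 6), and it cannot be extended to two passes (Theorem 7). To our knowledge, no approximation scheme or hardness result was known for this model.

The exact algorithm tracks two slots for each power level. Rounding the costs leaves logarithmically many levels, which gives only quasi-polynomial time. The main step is to show that, after a cheap preliminary schedule is installed, a constant number of bits per level suffices on average.

## II. System Overview

### A. Network Model

We use the model of [1], with users $1,\dots,N$, slots $1,\dots,T$, and power levels $1,\dots,M$. The AP's decision in slot $t$ is $d(t)\in\{0,\dots,M\}$, where $0$ means silence. Let $\kappa_i(t)\ge1$ be the lowest level that user $i$ can decode in slot $t$. The user receives an update exactly when $d(t)\ge\kappa_i(t)$. The table $\mathbf s=(\kappa_i(t))$ is the *channel state pattern*.

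A user makes a *single pass* if, for every level $k$, the set $\{t:\kappa_i(t)\le k\}$ is an interval, possibly empty. It makes *at most two passes* if each such set is a union of at most two intervals.

For example, suppose that the required power is non-decreasing in distance. Then a user makes a single pass whenever it moves along a straight line without reversing. It may change speed or stop, and different users may follow different lines.

### B. Age Model

The age of user $i$ starts at $a_i(0)=0$ and evolves as

$$
a_i(t)=\begin{cases}0,& d(t)\ge\kappa_i(t),\\ a_i(t-1)+1,&\text{otherwise.}\end{cases}
$$

### C. Problem Formulation

The levels have rational costs $0=C_0\le C_1\le\dots\le C_M$. A schedule $\pi=(d(1),\dots,d(T))$ has total cost

$$
J(\mathbf s,\pi)=\sum_{t=1}^T\Big(C_{d(t)}+\frac1N\sum_{i=1}^N a_i(t)\Big).
$$

The input consists of the costs and the whole table $\mathbf s$. Let $OPT(\mathbf s)=\min_\pi J(\mathbf s,\pi)$. A PTAS returns a schedule of cost at most $(1+\varepsilon)OPT(\mathbf s)$, in polynomial time for each fixed $\varepsilon>0$. It is *fully polynomial* if its running time is also polynomial in $1/\varepsilon$.

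We scale the objective by $N$. Put $c_k=NC_k$ and

$$
V(\pi)=NJ(\mathbf s,\pi)=E(\pi)+A(\pi),\qquad E(\pi)=\sum_t c_{d(t)},\qquad A(\pi)=\sum_{i,t}a_i(t).
$$

## III. Scheduling Algorithm Design

Throughout this section, every user makes a single pass. Section III-A expresses scheduling as a covering problem, and Section III-B solves that problem by a shortest path. Section III-C limits how much any one transmission can accomplish. Section III-D uses this limit to shrink the graph, and Section III-E assembles the PTAS.

### A. Demands and Anchors

A *demand* is a triple $(i,j,j')$ with $1\le j\le j'\le T$. Demands correspond to the constraints of the virtual-queue program in [1]. A *transmission* $(t,k)$, of level $k$ in slot $t$, *meets* this demand if $j\le t\le j'$ and $\kappa_i(t)\le k$.

The age $a_i(j')$ counts the values of $j$ for which $(i,j,j')$ is unmet. Hence $A(\pi)$ is the number of unmet demands. In particular, the objective is invariant under reversing time.

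For a demand $g=(i,j,j')$, choose an *anchor* $b_g\in[j,j']$ at which $\kappa_i$ is smallest. Let $I_{g,k}$ be the set of slots in which a level-$k$ transmission meets $g$. We use the single-pass assumption only through the following property:

$$
I_{g,k}\text{ is empty or is an interval containing }b_g. \tag{1}
$$

An instance of the *covering problem* has levels $1,\dots,H$, prices $p(t,k)\ge0$, and $n$ demands, numbered so that $b_1\le\dots\le b_n$. The goal is to choose a set $P$ of transmissions minimizing

$$
F(P)=\sum_{(t,k)\in P}p(t,k)+\#\{\text{demands not met by }P\}.
$$

The set $P$ may contain several transmissions in one slot.

### B. Shortest-Path Formulation

A *label* for demand $g$ is a pair of vectors

$$
\lambda\in\{0,\dots,b_g\}^H,\qquad \rho\in\{b_g+1,\dots,T+1\}^H.
$$

An entry $\lambda_k>0$ promises a level-$k$ transmission in $[\lambda_k,b_g]$. An entry $\rho_k\le T$ promises one in $(b_g,\rho_k]$. The label *certifies* $g$ if $\lambda_k\in I_{g,k}$ or $\rho_k\in I_{g,k}$ for some $k$.

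We build a layered graph in which layer $g$ is a collection of labels for demand $g$. Put $b_0=0$ and $b_{n+1}=T$. Layers $0$ and $n+1$ contain only the blank label, which has $\lambda_k=0$ and $\rho_k=T+1$ for all $k$.

Consider an edge from $(\lambda,\rho)$ in layer $g$ to $(\lambda',\rho')$ in layer $g+1$. A set $Q$ of transmissions in the slots $(b_g,b_{g+1}]$ *supports* the edge if, for every $k$:

- **(S1)** if $\lambda'_k>\lambda_k$, then $Q$ contains some $(t,k)$ with $t\ge\lambda'_k$;
- **(S2)** if $\rho_k<\rho'_k$, then $Q$ contains some $(t,k)$ with $t\le\rho_k$.

The length of the edge is the least price of a supporting set, or infinity if there is none. We add one if $g<n$ and $(\lambda',\rho')$ does not certify demand $g+1$. The levels can be treated separately and each needs at most two transmissions, so the length is computable in polynomial time.

All paths below run from layer $0$ to layer $n+1$. A path *follows* $P$ if each of its edges is supported by the transmissions of $P$ in the corresponding slots.

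**Lemma 1.** *(a) From a path of finite length, one can compute a set $P$ with $F(P)$ at most that length.*

*(b) A path that follows $P$ has length at most the price of $P$ plus the number of demands that the path fails to certify.*

**Theorem 2.** *If every user makes a single pass, an optimal offline schedule can be computed in time $(T+1)^{O(M)}$ times a polynomial in the input size.*

*Proofs.* See Appendix A. ∎

### C. Backbone Schedules

Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer. Suppose that only some levels are retained, and renumber them $1,\dots,H$. Set $\kappa_i(t)=H+1$ when none of them reaches user $i$. Property (1) still holds. Let $V^*$ be the minimum of $V$ over schedules using the retained levels.

First define a *floor schedule* $\pi^0$ by choosing

$$
d^0(t)\in\arg\min_{0\le k\le H}\big(c_k+\#\{i:\kappa_i(t)>k\}\big).
$$

Let $U(t,k)=\{i:d^0(t)<\kappa_i(t)\le k\}$.

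Next construct the *forward schedule* $\pi^f$ slot by slot. Using the ages under its own earlier decisions, it takes the largest $k>d^0(t)$ for which

$$
\sum_{i\in U(t,k)}(a_i(t-1)+1)^2>c_k/\varepsilon^2. \tag{2}
$$

If there is no such level, it takes $d^0(t)$. This adapts the classical rule of acting once accumulated delay pays for the action [11], with a deliberately high threshold. The *backward schedule* $\pi^b$ applies the same rule, with the same floor, in reversed time.

Call a demand *residual* if neither $\pi^f$ nor $\pi^b$ meets it.

**Lemma 3.** *(a) Some schedule of value $V^*$ satisfies $d(t)\ge d^0(t)$ for all $t$.*

*(b) Both $E(\pi^f)$ and $E(\pi^b)$ are at most $E(\pi^0)+8\varepsilon V^*$.*

*(c) There are at most $2V^*/\varepsilon$ residual demands.*

*(d) Every transmission of level $k$ meets at most $c_k/\varepsilon^2$ residual demands.*

*Proof.* See Appendix B. ∎

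### D. Short Labels

The next lemma reduces the size of a layer from $(T+1)^{O(H)}$ to $2^{O(H)}$ for any fixed accuracy.

**Lemma 4.** *Consider a covering problem satisfying (1), and given numbers $Z_k$ such that every level-$k$ transmission meets at most $Z_k$ demands. Let $1/\delta\ge2$ be an integer. In time $2^{O(H/\delta^2)}$ times a polynomial, one can construct layers of size $2^{O(H/\delta^2)}$ such that, for every set $P$, some path has length at most*

$$
F(P)+2\delta n+4\delta Z(P),\qquad\text{where }Z(P)=\sum_{(t,k)\in P}Z_k.
$$

*Proof.* See Appendix C. ∎

The idea is to measure distance by the number of intervening demands. A label records a nearby transmission accurately and a distant one coarsely. Few demands can be close to transmissions of many levels at once, and we give up on those demands.

The proof uses linear grouping [12]. Recording the past with decreasing precision is familiar from sliding-window algorithms [13]. Keeping a dynamic program polynomial despite logarithmically many coordinates also has precedents in scheduling, such as [14].

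### E. Approximation Scheme

**Algorithm 1: Offline scheduling for single-pass users.**

For each $k^*=1,\dots,M$, perform the following steps.

1. Put $\theta=\varepsilon c_{k^*}/T$. Divide the levels $k\le k^*$ into the class $c_k\le\theta$ and the classes $\theta(1+\varepsilon)^{j-1}<c_k\le\theta(1+\varepsilon)^j$ for $j\ge1$. Retain the highest level of each nonempty class.
2. Compute $\pi^0$, $\pi^f$, and $\pi^b$.
3. Form the covering problem on the residual demands, with prices $p(t,k)=\max\{c_k-c_{d^0(t)},0\}$.
4. Build the layers of Lemma 4 with $Z_k=c_k/\varepsilon^2$ and $\delta=\varepsilon^3$. Convert a shortest path to a set $P$ by Lemma 1(a).
5. In each slot, use the highest level chosen there by $\pi^f$, $\pi^b$, or $P$.

Return the cheapest of these schedules and the schedule that never transmits.

**Theorem 5.** *If every user makes a single pass, Algorithm 1 returns a schedule of cost at most $(1+46\varepsilon)OPT(\mathbf s)$. Its running time is $(T/\varepsilon)^{O(\varepsilon^{-7})}$ times a polynomial in the input size. Hence the offline problem for single-pass users has a PTAS.*

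*Proof.* See Appendix D. ∎

The algorithm is deterministic. It needs no bound on the users' speeds or on $C_M/C_1$, and no particular relation between distance and cost.

## IV. Hardness Results

When the number of levels is unrestricted, exact optimization is hard even for very simple movement.

**Theorem 6.** *When $M$ is part of the input, the offline problem is NP-hard, and it has no fully polynomial approximation scheme unless P = NP. This holds even if all users move along parallel straight lines in the plane at the same constant speed, each level reaches a disk centered at the AP, and its cost is proportional to the squared radius.*

*Proof.* See Appendix E. ∎

With two levels, single-pass instances are solved exactly in polynomial time by Theorem 2. A second pass rules out even an approximation scheme.

**Theorem 7.** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm approximates the offline problem within $1+\varepsilon_0$. This holds even if $M=2$ and every user makes at most two passes.*

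*Proof.* See Appendix F. ∎

## V. Conclusion

When channels are known in advance, the number of passes determines whether the age-energy optimum of [1] can be approached arbitrarily closely in polynomial time. One pass per user permits this, and two do not unless P = NP. The exponent in Theorem 5 is large, so the scheme is of theoretical rather than practical use. We leave open whether the exponent can be made independent of $\varepsilon$.

## Appendix A: Proofs of Lemma 1 and Theorem 2

*Lemma 1.* Let $(\lambda(g),\rho(g))$ be the label of the path in layer $g$. Let $P$ be the union of cheapest supporting sets for its edges.

We claim that $P$ keeps every promise. Suppose that $\lambda_k(g)>0$. If $\lambda_k(g)>\lambda_k(g-1)$, then (S1) supplies a level-$k$ transmission in $[\lambda_k(g),b_g]$. Otherwise, induction on $g$ supplies one in the subinterval $[\lambda_k(g-1),b_{g-1}]$. A descending induction using (S2) treats $\rho$.

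By (1), every certified demand is therefore met by $P$. This proves (a). Part (b) holds because the intervals $(b_g,b_{g+1}]$ are disjoint. ∎

*Theorem 2.* Use all demands, all levels, the prices $p(t,k)=c_k$, and all labels. Each layer has at most $(T+1)^{2M}$ labels.

Let $P^*$ be the transmissions of an optimal schedule. For $1\le g\le n$, let $\lambda_k(g)$ be the last slot at or before $b_g$ in which $P^*$ uses level $k$. Let $\rho_k(g)$ be the first such slot after $b_g$. Use the blank value when there is no such slot.

This path follows $P^*$ and, by (1), certifies every demand that $P^*$ meets. By Lemma 1, a shortest path yields a set $P$ with $F(P)\le F(P^*)=N\cdot OPT(\mathbf s)$. Keeping only the highest transmission of $P$ in each slot gives an optimal schedule. ∎

## Appendix B: Proof of Lemma 3

*Part (a).* Suppose that $d(t)<d^0(t)$. By the choice of $d^0(t)$, at least $c_{d^0(t)}-c_{d(t)}$ users have $d(t)<\kappa_i(t)\le d^0(t)$. Raising $d(t)$ to $d^0(t)$ newly meets their demands $(i,t,t)$, so it does not increase $V$. This proves (a).

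Fix such an optimal schedule $\pi^*$, with decisions $d^*(t)$ and value $V^*=E^*+A^*$. Below, $a_i(t)$ denotes the age under $\pi^f$. We use three inequalities:

$$
|U(t,k)|\le c_k, \tag{3}
$$

$$
\sum_{i:\,\kappa_i(t)\le k}a_i(t)^2\le c_k/\varepsilon^2, \tag{4}
$$

$$
L^2\le1+3\binom L2\quad\text{for every integer }L\ge1. \tag{5}
$$

Inequality (3) follows from the choice of $d^0(t)$. The sum in (4) is zero if $\pi^f$ uses level $k$ or higher in slot $t$. Otherwise test (2) fails for $k$, and each nonzero term of (4) appears in (2). The two sides of (5) differ by $(L-1)(L-2)/2\ge0$.

*Part (c).* Suppose that user $i$ receives an update under $\pi^*$ in slot $t$. Let $t+L_{i,t}$ be the slot of its next reception under $\pi^*$, or $T+1$ if there is none.

During the $L_{i,t}$ slots starting at $t$, its ages under $\pi^*$ sum to $\binom{L_{i,t}}2$. In each of these slots, its age under $\pi^f$ exceeds its age under $\pi^*$ by at most $a_i(t)$. Before its first reception under $\pi^*$ there is no excess. Thus

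$$
A(\pi^f)\le A^*+\sum a_i(t)L_{i,t},
$$

where the sum is over receptions $(i,t)$ under $\pi^*$ with $a_i(t)>0$. Each such user belongs to $U(t,d^*(t))$. By the arithmetic-geometric mean inequality and (5),

$$
a_i(t)L_{i,t}\le\frac\varepsilon2a_i(t)^2+\frac1{2\varepsilon}+\frac3{2\varepsilon}\binom{L_{i,t}}2.
$$

Summing, and applying (3) and (4) with $k=d^*(t)$, gives

$$
A(\pi^f)\le A^*+\frac{E^*}{\varepsilon}+\frac{3A^*}{2\varepsilon}\le\frac{2V^*}\varepsilon. \tag{6}
$$

Every residual demand is unmet by $\pi^f$, so (c) follows.

*Part (b).* Suppose that $\pi^f$ chooses $k>d^0(t)$ in slot $t$. By (2), (3), and (5),

$$
(\varepsilon^{-2}-1)c_k\le3\sum_{i\in U(t,k)}\binom{a_i(t-1)+1}2.
$$

Each binomial coefficient is the sum of user $i$'s ages since its previous reception, or since the start. That user receives an update in slot $t$, so no age is counted for two different slots. Therefore

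$$
E(\pi^f)-E(\pi^0)\le\frac{3A(\pi^f)}{\varepsilon^{-2}-1}\le4\varepsilon^2A(\pi^f)\le8\varepsilon V^*.
$$

Time reversal preserves $V^*$, so the same bound holds for $\pi^b$.

*Part (d).* Let $\bar a_i(t)$ be the age under $\pi^b$ in reversed time. A residual demand $(i,j,j')$ with $j\le t\le j'$ has at most $a_i(t)$ choices for $j$ and at most $\bar a_i(t)$ choices for $j'$. Hence $(t,k)$ meets at most

$$
\sum_{i:\,\kappa_i(t)\le k}a_i(t)\bar a_i(t)\le c_k/\varepsilon^2
$$

residual demands. The inequality follows from Cauchy–Schwarz, (4), and the backward version of (4). ∎

## Appendix C: Proof of Lemma 4

A level with $Z_k<1$ meets no demand. We ignore such levels and keep their label entries blank. For every other level, let $W_k$ be the least power of two that is at least $HZ_k/\delta$. Then $W_k<2HZ_k/\delta$.

Steps 1–3 construct a family $\mathcal L_g$ of vectors $\lambda$ for each demand $g$, without reference to $P$. Steps 4 and 5 choose members of these families for a given $P$. Step 6 treats $\rho$.

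**Step 1: Spans and pivots.** If $I_{g,k}\ne\emptyset$, put $\ell_{g,k}=\min I_{g,k}$ and define the *span*

$$
S_{g,k}=\{v\in\{1,\dots,g\}:b_v\ge\ell_{g,k}\}.
$$

This is an interval of demand indices ending at $g$. If $v\in S_{g,k}$, then $(b_v,k)$ meets $g$ by (1). Consequently,

$$
\text{each index lies in }S_{g,k}\text{ for at most }Z_k\text{ demands }g. \tag{7}
$$

The *pivot* of a span is its unique element divisible by the highest power of two. Call $g$ *long at level $k$* if this pivot is a multiple of $W_k$. By (7), at most $(n/W_k)Z_k\le\delta n/H$ demands are long at level $k$. So at most $\delta n$ demands are long at some level.

Any other pivot $v$ of level $k$ is an odd multiple of $W_k2^{-r}$, for a unique $r$ with $1\le r\le\log_2W_k$. Call $r$ its *rank*, and call the open interval

$$
(v-W_k2^{-r},\;v+W_k2^{-r})
$$

its *zone*. Both endpoints are divisible by a higher power of two than $v$ is. Hence every level-$k$ span with pivot $v$ lies in this zone. Distinct zones of the same level and rank are disjoint.

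**Step 2: Marks.** Fix a level $k$ and a pivot of rank $r$. By (7), at most $Z_k$ demands have this pivot at level $k$. Sort them by $\ell_{g,k}$ and split them into consecutive groups of size $\lceil\delta Z_k2^{-r}\rceil$, the last possibly smaller. There are at most $2^r/\delta$ groups.

The *mark* of a group is its largest value of $\ell_{g,k}$. Write $\mu_{g,k}$ for the mark of the group containing $g$.

For any slot $t$, the demands with this pivot that satisfy

$$
\ell_{g,k}\le t<\mu_{g,k} \tag{8}
$$

lie in a single group and exclude its last member. So there are fewer than $\delta Z_k2^{-r}$ of them.

**Step 3: The families.** Put $R=4H/\delta^2$. A vector $\lambda\in\{0,\dots,b_g\}^H$ belongs to $\mathcal L_g$ if there are integers $r_1,\dots,r_H\ge0$ with $\sum_kr_k\le R$ such that, for each $k$:

- if $r_k=0$, then $\lambda_k=0$;
- if $r_k>0$, then $\lambda_k$ is one of the marks of the pivot of level $k$ and rank $r_k$ whose zone contains $g$.

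There is at most one such pivot for each $k$ and $r_k$. Thus

$$
|\mathcal L_g|\le\binom{R+H}{H}2^R\delta^{-H}=2^{O(H/\delta^2)},
$$

and the family can be enumerated within the claimed time.

**Step 4: Discarding few demands.** Now fix $P$. Say that $(t,k)$ meets $g$ *from the left* if it meets $g$ and $t\le b_g$. Transmissions after slot $b_n$ meet nothing from the left, and we ignore them in Steps 4 and 5.

Let $e(t)$ be the least index $v\ge1$ with $b_v\ge t$. If $(t,k)$ meets $g$ from the left, then $e(t)\le g$ and $b_{e(t)}\ge t\ge\ell_{g,k}$. Hence

$$
e(t)\in S_{g,k}. \tag{9}
$$

Define the *load* $f(g)$ as the number of triples $(t,k,r)$ such that

$$
(t,k)\in P,\qquad 1\le r\le\log_2W_k,\qquad 0\le g-e(t)<2W_k2^{-r}.
$$

A given triple is counted for at most $2W_k2^{-r}$ indices $g$. Therefore

$$
\sum_{g=1}^nf(g)\le\sum_{(t,k)\in P}2W_k\le\frac{4H}\delta Z(P). \tag{10}
$$

Assign each demand that $P$ meets from the left to one transmission $(t,k)\in P$ that does so. Discard the demand $g$ in any of the following cases.

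1. It is long at level $k$. This discards at most $\delta n$ demands.
2. It is not long at level $k$, and $t<\mu_{g,k}$. By (9) and the disjointness of zones, the demands assigned to $(t,k)$ involve at most one pivot of each rank. By the count after (8), at most $\sum_{r\ge1}\delta Z_k2^{-r}=\delta Z_k$ of them are discarded. The total is at most $\delta Z(P)$.
3. Its load exceeds $R$. By (10), this discards at most $\delta Z(P)$ demands.

Call the other assigned demands *kept*. All but at most $\delta n+2\delta Z(P)$ of the demands met from the left are kept.

**Step 5: Choosing the vectors.** Let $\lambda_k(g)$ be the largest $\mu_{g',k}$ among kept demands $g'\ge g$ that are assigned to a level-$k$ transmission in a slot at most $b_g$. Let it be zero if there is no such demand.

The mark of a kept demand is at most its assigned slot, so $\lambda_k(g)\le b_g$. Also $\lambda(0)$ and $\lambda(n+1)$ are blank. We verify three properties.

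*Kept demands are certified.* If $g$ is kept and assigned to level $k$, then $\ell_{g,k}\le\mu_{g,k}\le\lambda_k(g)\le b_g$. So $\lambda_k(g)\in I_{g,k}$.

*Condition (S1) holds for $P$.* Suppose that $\lambda_k(g+1)>\lambda_k(g)$. Let $(t,k)$ be the transmission assigned to a demand attaining $\lambda_k(g+1)$. Then $\lambda_k(g+1)\le t\le b_{g+1}$. Moreover $t>b_g$, since otherwise that demand would also count toward $\lambda_k(g)$.

*The vector $\lambda(g)$ belongs to $\mathcal L_g$.* This is clear if it is zero. Otherwise let $g^\circ$ be the first kept demand with $g^\circ\ge g$. For each $k$ with $\lambda_k(g)>0$, take a demand $g_k$ attaining the maximum. Let $(t_k,k)$ be its transmission and $r_k$ the rank of its level-$k$ pivot. Put $r_k=0$ for the other levels. For $r_k>0$ we have

$$
e(t_k)\le g\le g^\circ\le g_k.
$$

By (9), all four indices lie in $S_{g_k,k}$, and hence in the zone of its pivot. In particular, this zone contains $g$, as Step 3 requires. It also follows that

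$$
0\le g^\circ-e(t_k)<2W_k2^{-r_k}.
$$

Thus the triples $(t_k,k,1),\dots,(t_k,k,r_k)$ all count toward $f(g^\circ)$. Since $g^\circ$ is kept,

$$
\sum_kr_k\le f(g^\circ)\le R.
$$

**Step 6: The other direction.** Apply Steps 1–5 with time and the order of demands reversed, to the transmissions that meet $g$ strictly after $b_g$. In the original orientation, the changes are as follows.

- The span is $\{v\in\{g,\dots,n\}:b_v\le\max I_{g,k}\}$.
- The mark of a group is its smallest value of $\max I_{g,k}$, and case 2 discards a demand whose assigned slot exceeds its mark.
- The index $e(t)$ is the greatest $v\le n$ with $b_v<t$, and the load uses $e(t)-g$.
- The entry $\rho_k(g)$ is the smallest mark among kept demands $g'\le g$ assigned to a level-$k$ transmission after $b_g$, or $T+1$ if there is none.

The same arguments give families $\mathcal R_g$ obeying the same size bound, and vectors $\rho(g)\in\mathcal R_g$ satisfying (S2) for $P$. These vectors certify all but at most $\delta n+2\delta Z(P)$ of the demands met after their anchors.

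Take $\mathcal L_g\times\mathcal R_g$ as layer $g$. The path $(\lambda(g),\rho(g))$ follows $P$ and certifies all but at most $2\delta n+4\delta Z(P)$ of the demands that $P$ meets. Lemma 1(b) completes the proof. ∎

## Appendix D: Proof of Theorem 5

If silence in every slot is optimal, the algorithm returns an optimal schedule. Otherwise consider the iteration in which $k^*$ is the highest level used by some optimal schedule. Let $E$ be the scaled energy cost of that schedule, so $E\ge c_{k^*}$.

Raise each of its transmissions to the retained level of the same class. No age increases, and the energy cost grows by at most $\varepsilon E+T\theta\le2\varepsilon E$. Hence

$$
V^*\le(1+2\varepsilon)N\cdot OPT(\mathbf s). \tag{11}
$$

Let $P^*$ be the transmissions of the schedule in Lemma 3(a). That schedule is at least the floor in every slot, so

$$
E(\pi^0)+F(P^*)\le V^*.
$$

Also $Z(P^*)\le V^*/\varepsilon^2$, and $n\le2V^*/\varepsilon$ by Lemma 3(c). Lemma 3(d) allows us to apply Lemma 4. Together with Lemma 1(a), it shows that the set $P$ found in step 4 satisfies

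$$
F(P)\le F(P^*)+4\varepsilon^2V^*+4\varepsilon V^*\le F(P^*)+6\varepsilon V^*.
$$

Let $\pi$ be the schedule of step 5. Every demand unmet by $\pi$ is residual and unmet by $P$. In each slot, the cost of $\pi$ above the floor is at most the sum of the costs above the floor of $\pi^f$, $\pi^b$, and the transmissions of $P$. By Lemma 3(b),

$$
V(\pi)\le E(\pi^0)+16\varepsilon V^*+F(P)\le(1+22\varepsilon)V^*.
$$

For $\varepsilon\le1/2$ we have $(1+22\varepsilon)(1+2\varepsilon)\le1+46\varepsilon$. With (11), this gives the approximation ratio.

Step 1 retains $H=O(\varepsilon^{-1}\log(T/\varepsilon))$ levels. Each layer therefore has size

$$
2^{O(H/\delta^2)}=(T/\varepsilon)^{O(\varepsilon^{-7})}.
$$

There are at most $NT^2+2$ layers, and each edge length takes polynomial time to compute. This gives the running time. ∎

## Appendix E: Proof of Theorem 6

We reduce from minimum vertex cover, which is NP-hard [15]. For a vertex set $X$, let $\operatorname{unc}(X)$ count the edges with no endpoint in $X$. Adding one endpoint of each such edge gives a cover of size at most $|X|+\operatorname{unc}(X)$. Thus the minimum cover size is

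$$
\mathrm{VC}=\min_X\big(|X|+\operatorname{unc}(X)\big). \tag{12}
$$

*Construction.* Let the vertices be $1,\dots,\nu$, with $\nu\ge2$. Put

$$
T=\nu,\qquad M=10\nu^2,\qquad \sigma=\nu^4,\qquad y_t=6\nu^2+3t^2.
$$

The AP is at the origin. Level $k$ reaches distance $\sqrt k$ and has scaled cost $c_k=\sigma k$.

For $1\le u\le v\le\nu$ and $z\in\{0,1\}$, a user of *type* $(u,v,z)$ is located in slot $t$ at

$$
\Big(t+u+v,\ \sqrt{6\nu^2+z-2uv-(u+v)^2}\Big).
$$

The radicand is nonnegative. All users move along horizontal lines at unit speed. The squared distance of this user is an integer in $[1,M]$, and its required level is

$$
\kappa(t)=y_t+z-2(t-u)(t-v). \tag{13}
$$

Create the following users, polynomially many in total:

- for each edge $uv$ with $u<v$, one *edge user* of type $(u,v,1)$;
- for each vertex $u$, exactly $q_u=\sigma-1-\sum_{v\sim u}|u-v|$ users of type $(u,u,1)$, where the sum is over the neighbors of $u$ and $q_u\ge0$;
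- for each vertex $u$, exactly $\sigma M+1$ users of type $(u,u,0)$.

*Form of an optimal schedule.* If $d(t)<y_t$, raising $d(t)$ to $y_t$ costs at most $\sigma M$. It newly meets the demands $(i,t,t)$ of the $\sigma M+1$ users of type $(t,t,0)$. So every optimal schedule has $d(t)\ge y_t$ for all $t$.

By (13), users of type $(u,u,0)$ then receive in every slot. Users of type $(u,u,1)$ receive in every slot other than $u$, and in slot $u$ exactly when $d(u)\ge y_u+1$.

If $d(t)>y_t+1$, lowering it to $y_t+1$ saves at least $\sigma$. This affects only edge users, who have fewer than $\nu^4=\sigma$ demands in total. Hence every optimal schedule has $d(t)=y_t+x_t$ with $x_t\in\{0,1\}$.

*Cost of such a schedule.* By (13), the user of edge $uv$ receives in every slot outside $[u,v]$ and in no slot strictly between $u$ and $v$. It receives in slot $u$ exactly when $x_u=1$, and likewise for $v$. Its number of unmet demands is

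$$
\binom{v-u}2+(v-u)(1-x_u)+(v-u)(1-x_v)+(1-x_u)(1-x_v).
$$

Add the energy cost and the $q_u(1-x_u)$ unmet demands of the users of type $(u,u,1)$. Leaving the products $(1-x_u)(1-x_v)$ unexpanded, the coefficient of $x_u$ is

$$
\sigma-q_u-\sum_{v\sim u}|u-v|=1.
$$

With $X=\{u:x_u=1\}$, we obtain $V=V_0+|X|+\operatorname{unc}(X)$, where $V_0$ is an explicitly computable constant. By (12), the optimum is $V_0+\mathrm{VC}$. This proves NP-hardness.

Every schedule in this instance has an integer value of $V$, and the optimum is polynomially bounded in $\nu$. A fully polynomial approximation scheme would therefore find the exact optimum in polynomial time. ∎

## Appendix F: Proof of Theorem 7

Minimum vertex cover is APX-complete on graphs in which every vertex has degree three [16]. In particular, there is an $\eta\in(0,1]$ such that it has no polynomial-time $(1+\eta)$-approximation on these graphs unless P = NP.

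Take such a graph, with vertices $1,\dots,\nu$ and $m$ edges. Note that $m\le3\,\mathrm{VC}$. Put

$$
L=4m\nu,\qquad T=2L+\nu,\qquad c_1=L^2,\qquad c_2=3mT^2.
$$

Create one user for each edge $uv$. It requires level $1$ in slots $L+u$ and $L+v$, and level $2$ in all other slots. Each user makes at most two passes.

Never transmitting gives $V\le mT^2$, so no schedule within a factor two of optimal uses level $2$. Level-$1$ transmissions outside the middle $\nu$ slots reach nobody and can be deleted. What remains is a schedule that transmits at level $1$ in the slots $L+u$ for $u$ in some vertex set $X$.

The demands of each user fall into three kinds.

- There are $L(L+1)$ demands lying entirely in the first $L$ slots or entirely in the last $L$ slots. All are unmet.
- There are $L^2$ demands starting in the first $L$ slots and ending in the last $L$. They are unmet exactly when the user's edge has no endpoint in $X$.
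- At most $\nu T\le3\nu L$ demands have an endpoint in a middle slot.

Therefore

$$
V/L^2=m+|X|+\operatorname{unc}(X)+\xi,\qquad 0\le\xi\le\frac{m(1+3\nu)}L\le1.
$$

For $\varepsilon\le1$, a $(1+\varepsilon)$-approximate schedule thus yields a vertex cover of size at most

$$
|X|+\operatorname{unc}(X)\le(1+\varepsilon)(m+\mathrm{VC}+1)-m\le(1+4\varepsilon)\mathrm{VC}+2.
$$

Take $\varepsilon=\varepsilon_0=\eta/8$. The last bound is at most $(1+\eta)\mathrm{VC}$ whenever $\mathrm{VC}\ge4/\eta$. Smaller minimum covers can be found by exhaustive search in polynomial time. We would obtain a $(1+\eta)$-approximation for vertex cover on these graphs, which implies P = NP. ∎
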